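# Gradient-Tracking with Local Memory for Non-Monotone Multi-Cluster Games over Directed Graphs: An Exact Solvability Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient-tracking methods for multi-cluster games usually assume a strongly monotone game mapping. We determine what can replace this assumption if the agents have some local memory. We consider unconstrained games with convex costs, Lipschitz gradients and a continuously differentiable game mapping whose Jacobian stays in a known compact set. Three statements about this set are shown to be equivalent. The first is that some smooth, time-invariant, uncoupled gradient rule, with finite memory and game-independent rest states, is locally exponentially stable in all quadratic games of the class. The second is that a certain path of matrices exists. The third is that leaderless gradient-tracking with linear local filters and known cluster sizes converges globally and linearly in all games of the class, over fixed or switching, uniformly strongly connected directed graphs. The criterion holds if no Jacobian in the set has an eigenvalue in $(-\infty,0]$, and also if the set is convex and contains no singular matrix. For a two-parameter scale of classes of the first kind, we determine the logarithm of the dimension-free deterministic complexity up to constant factors.

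## I. Introduction

Competing microgrids, and companies that operate several plants, are typical examples of multi-cluster games. Each group of agents minimizes the sum of its members' private costs, and these costs depend on the decisions of the other groups. Zimmermann, Tatarenko, Willert and Adamy [1] solved such games by gradient-tracking over directed graphs, without the cluster leaders of [2]. Uncoordinated step-sizes and constraints are treated in [3] and [4].

The linear rates in this literature rest on strong monotonicity of the game mapping. However, a game with strongly convex costs and a unique, well-conditioned equilibrium can be far from monotone. Weaker sufficient conditions include restricted strong monotonicity and mere monotonicity in networks [5], weak Minty and semimonotonicity conditions for centralized methods [6], [7], and contraction in a fixed norm for integral control [8]. They do not say which classes of games can be solved at all.

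This question is also studied in the theory of uncoupled learning. Hart and Mas-Colell [9] gave a game in which memoryless uncoupled dynamics fail, and Shamma and Arslan [10] stabilized it with auxiliary states. The work closest to ours is by Toonsi and Shamma [11], [12]. They show that each regular completely mixed equilibrium of a finite game can be stabilized locally, and that certain pairs of games admit no common rule. An older obstruction is the determinant sign condition of integral control [13].

To our knowledge, no necessary and sufficient condition is available for a general class of games. The passage from local to global convergence is a separate difficulty, since a vector field whose Jacobian is Hurwitz everywhere can have periodic orbits [14].

We address both points for unconstrained games whose Jacobians lie in a given compact set $\mathcal J$. The contributions are the following.

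1. We extend the algorithm of [1] by linear registers that are never transmitted. The agents must know $\mathcal J$ and the size of their own cluster. If $\mathcal J$ satisfies a path condition, the algorithm converges globally and linearly, also over switching directed graphs.
2. We show that the same condition is necessary for a smooth, time-invariant, uncoupled gradient rule (Definition 1) to be locally exponentially stable in the quadratic games of the class. Whenever such a rule exists, gradient-tracking with registers therefore solves the whole nonlinear class globally (Theorem 1).
3. For a scale of classes between strong monotonicity and the absence of eigenvalues in $(-\infty,0]$, we give a dimension-free rate and a lower bound for deterministic gradient methods. Their exponents agree up to constant factors (Theorem 2).

The necessity statement does not cover time-varying rules, Newton-type methods, or methods that exploit several evaluation points.

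The construction combines continuation [15], which was implemented by nested contractions for monotone equations in [16], with separated time scales, whose use for stabilization goes back to [17]. The network analysis follows [1], [18], [19] and uses the small-gain technique of [20].

## II. Notation and Graphs

There are $n$ agents in disjoint clusters $\mathcal A_1,\dots,\mathcal A_H$ of sizes $n_h$. Cluster $h$ decides on $x^h\in\mathbb R^{q_h}$, and $x=(x^h)_{h=1}^H\in\mathbb R^q$. Block structure refers to this partition. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm and $\mathbf 1$ for a vector of ones. For a sequence, $\Delta s(k)=s(k+1)-s(k)$.

The graph of a non-negative matrix has an edge from $l$ to $i$ if entry $(i,l)$ is positive. A sequence of such matrices is *$(B,\gamma)$-connected* if all diagonal entries are positive, all positive entries are at least $\gamma>0$, and the union of any $B$ consecutive graphs is strongly connected.

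## III. Preliminaries

### A. Communication

We keep the two communication layers of [1] and allow them to change with time.

**Assumption 1.** For each $h$, the intra-cluster matrices $C^h(k)\in\mathbb R^{n_h\times n_h}$ are column-stochastic and $(B,\gamma)$-connected.

**Assumption 2.** The global matrices $R(k)\in\mathbb R^{n\times n}$ are row-stochastic and $(B,\gamma)$-connected.

A *network constant* is a positive number that depends only on $n$, $B$ and $\gamma$. The letter $c$ denotes network constants, whose value may change between occurrences.

Every product of $nB$ consecutive matrices has all entries at least $\gamma^{nB}$. This yields the following standard facts, see [19], [20].

**Lemma 1.** Under Assumptions 1 and 2 there are network constants $c,\eta$ and $\sigma<1$, and stochastic vectors $u(k)$ with entries at least $\eta$, such that $u(k+1)^TR(k)=u(k)^T$ and, for $t\ge k$,

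$$\|R(t-1)\cdots R(k)-\mathbf 1u(k)^T\|\le c\sigma^{t-k},$$

$$\|C^h(t-1)\cdots C^h(k)y\|\le c\sigma^{t-k}\|y\|\quad\text{if }\mathbf 1^Ty=0.$$

### B. Learning rules and matrix paths

A *game matrix* is a real $q\times q$ matrix with symmetric positive semidefinite diagonal blocks. These are the Jacobians of the game mappings of convex quadratic games. Throughout, $\mathcal J$ is a non-empty compact set of game matrices. It need not be convex or connected.

As a benchmark we use dynamics without a network. Each cluster sees all current decisions and the gradient $g^h$ of its own cost.

**Definition 1.** A *learning rule* consists of $C^1$ maps $\Phi^h,\Psi^h$ that act on finite-dimensional states $\xi^h$ by

$$\xi^h(k+1)=\Phi^h\big(\xi^h(k),x(k),g^h(x(k))\big),\qquad x^h(k)=\Psi^h(\xi^h(k)),$$

together with a $C^1$ map $\xi_*$, defined near $x=0$, such that

$$\Psi(\xi_*(x))=x,\qquad \Phi(\xi_*(x),x,0)=\xi_*(x).\tag{1}$$

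The rule *learns $\mathcal J$ locally* if, for every $A\in\mathcal J$, the state $\xi_*(0)$ is locally exponentially stable when $g^h(x)=(Ax)^h$.

Condition (1) says that the rule can rest at an equilibrium, in a state that depends only on the location of that equilibrium. Gradient play, heavy-ball and optimistic methods are examples, with arbitrary cluster-wise step-sizes and preconditioners.

**Definition 2.** The set $\mathcal J$ is *connectable* if there are continuous real $q\times q$ matrices $P(t),Q(t)$, $t\in[0,1]$, with $Q(t)$ block diagonal, such that

$$P(0)=0,\qquad Q(1)=0,\qquad \det\big(P(t)+Q(t)A\big)\ne0\quad\text{for all }t\text{ and all }A\in\mathcal J.$$

The algorithm uses a discretized path. A *chain of length $m$* for $\mathcal J$ consists of pairs $(P_j,Q_j)$, $j=0,\dots,m$, with block-diagonal $Q_j$, $P_0=0$ and $(P_m,Q_m)=(I,0)$. Its increments $U_j=P_j-P_{j-1}$ and $V_j=Q_j-Q_{j-1}$ must satisfy

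$$\|(U_j+V_jA)v\|\le\tfrac17\|(P_j+Q_jA)v\|\qquad(A\in\mathcal J,\ v\in\mathbb R^q,\ 1\le j\le m).\tag{2}$$

**Lemma 2.** Every connectable set has a chain.

*Proof.* The matrix $P(1)$ is nonsingular. After multiplying the path from the left by $\operatorname{diag}(-1,1,\dots,1)$ if necessary, $\det P(1)>0$. We extend the path, with $Q=0$, through nonsingular matrices to $P=I$. By compactness, $\|(P(t)+Q(t)A)^{-1}\|$ and $\|A\|$ are uniformly bounded. Uniform continuity then gives (2) on any sufficiently fine partition. ∎

## IV. Multi-Cluster Games and Gradient-Tracking

### A. Problem formulation

Agent $i\in\mathcal A_h$ has a private cost $f_i^h(x)$. Cluster $h$ minimizes $F^h=\sum_{i\in\mathcal A_h}f_i^h$ over $x^h\in\mathbb R^{q_h}$. We set

$$g_i=\nabla_{x^h}f_i^h,\qquad g^h=\sum_{i\in\mathcal A_h}g_i,\qquad M=(g^h)_{h=1}^H .$$

**Assumption 3.** Each $f_i^h$ is convex and differentiable in $x^h$, and $g_i$ is $L$-Lipschitz in the full vector $x$.

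By convexity, the Nash equilibria are exactly the zeros of the game mapping $M$. The next assumption replaces strong monotonicity.

**Assumption 4.** The mapping $M$ is $C^1$, and its Jacobian satisfies $\nabla M(x)\in\mathcal J$ for all $x$.

For a chain, define $T_j(x)=P_jx+Q_jM(x)$ and $E_j=T_j-T_{j-1}$.

**Lemma 3.** Let Assumptions 3 and 4 hold and let $\mathcal J$ have a chain. Then every $T_j$ is a $C^1$ diffeomorphism of $\mathbb R^q$, every $\varphi_j=E_j\circ T_j^{-1}$ is $\frac17$-Lipschitz, and

$$\tfrac67\|T_j(x)-T_j(x')\|\le\|T_{j-1}(x)-T_{j-1}(x')\|\le\tfrac87\|T_j(x)-T_j(x')\|.\tag{3}$$

The game has a unique Nash equilibrium, namely $x^*=T_0^{-1}(0)$.

*Proof.* We use downward induction from $T_m=\mathrm{id}$. Suppose $T_j$ is a diffeomorphism. The Jacobian of $\varphi_j$ at $T_j(x)$ is $(U_j+V_jA)(P_j+Q_jA)^{-1}$ with $A=\nabla M(x)$. By (2), $\varphi_j$ is $\frac17$-Lipschitz. Banach's theorem and the inverse function theorem show that $\mathrm{id}-\varphi_j$ is a diffeomorphism. Hence so is $T_{j-1}=(\mathrm{id}-\varphi_j)\circ T_j$, and (3) follows.

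Finally, $T_0=Q_0M$ is bijective. Thus $Q_0$ is nonsingular and $M$ has exactly one zero. ∎

This lemma turns information about individual Jacobians into global inequalities. We average derivatives along segments in the image of $T_j$, so no condition on the convex hull of $\mathcal J$ is needed.

### B. Algorithm

Fix a chain. Let $U_j^h$ be block row $h$ of $U_j$, and let $V_j^h$ be diagonal block $h$ of $V_j$. Agent $i\in\mathcal A_h$ can evaluate

$$e_{ij}(x)=\tfrac1{n_h}U_j^hx+V_j^hg_i(x).$$

Since $V_j$ is block diagonal,

$$\sum_{i\in\mathcal A_h}e_{ij}(x)=E_j(x)^h.\tag{4}$$

The agent stores an estimate $x_i\in\mathbb R^q$, a tracking variable $y_i\in\mathbb R^{q_h}$ and registers $w_{i1},\dots,w_{im}\in\mathbb R^{q_h}$. Let $\hat y_i\in\mathbb R^q$ contain $y_i$ in block $h$ and zeros elsewhere. Put

$$p_i=\sum_{j=1}^mw_{ij},\qquad d_i=\tfrac1{n_h}x_i^h-p_i .$$

With constants $\alpha>0$, $\beta\in(0,1]$ and $\beta_j=4^{j-m}\beta$, the updates are

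$$x_i(k+1)=\sum_{l=1}^nR_{il}(k)\big(x_l(k)-\alpha\hat y_l(k)\big),\tag{5a}$$

$$w_{ij}(k+1)=(1-\beta_j)w_{ij}(k)+\beta_je_{ij}(x_i(k)),\tag{5b}$$

$$y_i(k+1)=\sum_{l\in\mathcal A_h}C^h_{il}(k)y_l(k)+d_i(k+1)-d_i(k).\tag{5c}$$

The values $x_i(0)$ and $w_{ij}(0)$ are arbitrary, and $y_i(0)=d_i(0)$.

Equations (5a) and (5c) are the iteration of [1], with the local gradient replaced by the filtered quantity $d_i$. The messages have the same size as in [1], each agent evaluates one gradient per round, and there is no leader and no inner loop.

### C. Convergence

We analyze the network and the registers separately and then close the loop. Define

$$w_j=\Big(\sum_{i\in\mathcal A_h}w_{ij}\Big)_{h=1}^H,\qquad b=\sum_{j=1}^mw_j,\qquad \varepsilon(k)=\max_i\|x_i(k)-b(k)\|.$$

The only task of the network is to make all estimates follow $b$.

**Proposition 1.** Let Assumptions 1 and 2 hold. There are network constants $\alpha,c$ and $\rho_0<1$ such that, for arbitrary sequences $p_i(k)$ and $b^h=\sum_{i\in\mathcal A_h}p_i$, the updates (5a) and (5c) satisfy

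$$\varepsilon(k)\le c\rho_0^k\Big(\varepsilon(0)+\max_i\|y_i(0)\|\Big)+c\sum_{t<k}\rho_0^{k-1-t}\max_i\|\Delta p_i(t)\|.$$

The proof is in Appendix A.

Let $K=\max\{1,\max_j(\|U_j\|+L\|V_j\|)\}$, so that every $e_{ij}$ is $K$-Lipschitz. Summing (5b) within the clusters and using (4) gives

$$\Delta w_j=\beta_j\big(E_j(b)+\delta_j-w_j\big),\qquad \|\delta_j(k)\|\le\delta(k):=nK\varepsilon(k).\tag{6}$$

To analyze (6), set

$$b_j=w_1+\dots+w_j,\qquad r_j=w_j-\varphi_j(b_j),\qquad W=\max_{1\le j\le m}2^j\|r_j\|,\qquad\rho=1-4^{-m}\beta .$$

**Proposition 2.** Under the hypotheses of Lemma 3, every solution of (6) satisfies

$$\|b(k)-x^*\|\le(7/6)^mW(k),\qquad W(k+1)\le\max\{\rho W(k),\ 6\cdot2^m\delta(k)\}.$$

*Proof.* Put $b_0=0$ and $z_j=T_j^{-1}(b_j)$. Then $z_0=x^*$ and $z_m=b$. Since $T_{j-1}(z_j)=b_j-\varphi_j(b_j)$,

$$r_j=T_{j-1}(z_j)-T_{j-1}(z_{j-1}).\tag{7}$$

The left inequality in (3) gives $\|z_j-z_{j-1}\|\le(7/6)^{m-j+1}2^{-j}W$. Summing over $j$ proves the first claim.

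By (7) and the right inequality in (3),

$$\|T_j(b)-b_j\|\le\sum_{l>j}\|T_j(z_l)-T_j(z_{l-1})\|\le\sum_{l>j}(8/7)^{l-1-j}2^{-l}W\le\tfrac76\,2^{-j}W.$$

Write $\delta'=2^m\delta$. Because $E_j(b)=\varphi_j(T_j(b))$, equation (6) becomes

$$\Delta w_j=\beta_j(s_j-r_j),\qquad s_j:=\varphi_j(T_j(b))-\varphi_j(b_j)+\delta_j,\qquad\|s_j\|\le2^{-j}\big(\tfrac16W+\delta'\big).$$

Thus $\|\Delta w_l\|\le\beta_l2^{-l}(\frac76W+\delta')$. The factor $\beta_l2^{-l}$ doubles from each $l$ to the next, so

$$\|\Delta b_j\|\le2\beta_j2^{-j}\big(\tfrac76W+\delta'\big).$$

Now $r_j(k+1)=(1-\beta_j)r_j+\beta_js_j-\big(\varphi_j(b_j+\Delta b_j)-\varphi_j(b_j)\big)$. Therefore

$$2^j\|r_j(k+1)\|\le(1-\beta_j)W+\beta_j\big(\tfrac16W+\delta'\big)+\tfrac27\beta_j\big(\tfrac76W+\delta'\big)\le\big(1-\tfrac{\beta_j}2\big)W+\tfrac{\beta_j}2\cdot3\delta'.$$

If $6\delta'\le W$, the right side is at most $(1-\beta_j/4)W\le\rho W$. Otherwise it is at most $6\delta'$. ∎

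The two estimates combine as follows. The proof is in Appendix B.

**Proposition 3.** Let Assumptions 1–4 hold and let $\mathcal J$ have a chain of length $m$. There are network constants $\alpha$ and $c\ge1$ such that, for $0<\beta\le1/(c\,3^mK^2)$, algorithm (5) satisfies

$$\max_i\|x_i(k)-x^*\|\le c\,3^mK\,(1-4^{-m}\beta)^kD_0,$$

where

$$D_0=\max_i\|x_i(0)-x^*\|+\max_i\|y_i(0)\|+\sum_{i,j}\|w_{ij}(0)-e_{ij}(x^*)\|.$$

Next we show that every successful learning rule contains a path as in Definition 2. It is the rule's coprime factorization, in the state-space form of [21], evaluated along the real axis.

**Proposition 4.** If some learning rule learns $\mathcal J$ locally, then $\mathcal J$ is connectable.

*Proof.* Let $\Phi_\xi,\Phi_x,\Phi_g$ be the partial derivatives of $\Phi$ at $(\xi_*(0),0,0)$, and let $\Psi_\xi$ be the derivative of $\Psi$ at $\xi_*(0)$. All of them except $\Phi_x$ are block diagonal. Local exponential stability implies that

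$$\Phi_A=\Phi_\xi+(\Phi_x+\Phi_gA)\Psi_\xi$$

has spectral radius less than one for every $A\in\mathcal J$.

Each pair $(\Psi^h_\xi,\Phi^h_\xi)$ is detectable. Indeed, an eigenvector of $\Phi^h_\xi$ in the kernel of $\Psi^h_\xi$, padded with zeros, is an eigenvector of $\Phi_A$ with the same eigenvalue. Hence there is a real block-diagonal $\Theta$ for which $\Phi_\circ=\Phi_\xi+\Theta\Psi_\xi$ has spectral radius less than one. For real $z\ge1$ define

$$\tilde P(z)=I-\Psi_\xi(zI-\Phi_\circ)^{-1}(\Phi_x-\Theta),\qquad \tilde Q(z)=-\Psi_\xi(zI-\Phi_\circ)^{-1}\Phi_g .$$

The matrix $\tilde Q(z)$ is block diagonal, and $(\tilde P,\tilde Q)\to(I,0)$ as $z\to\infty$. Sylvester's determinant identity gives

$$\det\big(\tilde P(z)+\tilde Q(z)A\big)=\frac{\det(zI-\Phi_A)}{\det(zI-\Phi_\circ)}\neq0 .$$

Let $Z=\nabla\xi_*(0)$. Differentiating (1) yields $\Psi_\xi Z=I$ and $\Phi_\xi Z+\Phi_x=Z$. Hence $\Phi_x-\Theta=(I-\Phi_\circ)Z$, and $\tilde P(1)=I-\Psi_\xi Z=0$. The substitution $z=1/(1-t)$ gives the required path. ∎

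We can now state the main result.

**Theorem 1.** For a non-empty compact set $\mathcal J$ of game matrices, the following are equivalent.

(a) Some learning rule learns $\mathcal J$ locally.

(b) $\mathcal J$ is connectable.

(c) There are $m$ and matrices $U_j,V_j$, with $V_j$ block diagonal and $\sum_jU_j=I$, that have the following property. For all cluster sizes and all $B,\gamma,L$, there are step-sizes $\alpha,\beta$ such that, whenever Assumptions 1–4 hold, the game has a unique Nash equilibrium and all estimates in (5) converge to it linearly, from arbitrary $x_i(0)$ and $w_{ij}(0)$.

*Proof.* Proposition 4 gives (a)⇒(b). Lemmas 2 and 3 and Proposition 3 give (b)⇒(c).

Assume (c). Take $n_h=1$, $R=\mathbf 1\mathbf 1^T/H$, $L=\max_{A\in\mathcal J}\|A\|$ and equal initial estimates. The estimates remain equal and $y_i=d_i$, so (5) reduces to

$$\Delta x^h=-\tfrac\alpha H\Big(x^h-\sum_jw_j^h\Big),\qquad\Delta w_j^h=\beta_j\big(U_j^hx+V_j^hg^h(x)-w_j^h\big).$$

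This is a linear learning rule with $\xi_*(x)=(x,U_1x,\dots,U_mx)$. For $M(x)=Ax$ with $A\in\mathcal J$, statement (c) gives $x(k)\to0$, and hence $w_j(k)\to0$, from every initial state. A linear time-invariant system with this property is exponentially stable. This proves (a). ∎

The rule in (a) may itself fail in nonlinear games. The theorem extracts a path from it and builds a different, globally convergent rule.

**Corollary 1.** Statement (c) holds in each of the following cases.

1. No matrix in $\mathcal J$ has an eigenvalue in $(-\infty,0]$.
2. $\mathcal J$ is convex and contains no singular matrix.

*Proof.* In the first case take $(P,Q)=(tI,(1-t)I)$. In the second take $(P,Q)=(tA_0,(1-t)I)$ with any $A_0\in\mathcal J$. ∎

Eigenvalues with negative real part are thus admissible. For convex $\mathcal J$, the whole class is solvable exactly when its quadratic games have unique equilibria.

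*Remark 1.* Suppose $\mathcal J$ is given by finitely many polynomial inequalities with rational coefficients. The pairs $(P,Q)$ allowed in Definition 2 then form a semialgebraic set, and (b) asks whether one of its components meets both $\{P=0\}$ and $\{Q=0\}$. This is decidable [22], although (a) places no bound on the memory of the rule.

### D. Convergence rate

The time constant in Proposition 3 is exponential in the length of the chain. We show that this cannot be avoided in general.

For $0<\mu\le L$ and $\theta\in[0,1]$, let $\mathcal J_\theta$ consist of the game matrices with

$$\|A\|\le L,\qquad\|(A+\lambda I)v\|\ge(\mu+\theta\lambda)\|v\|\quad\text{for all }\lambda\ge0,\ v\in\mathbb R^q.$$

Squaring shows that $\theta=1$ is strong monotonicity with constant $\mu$. At the other end, every set in Corollary 1(1) lies in $\mathcal J_0$ for suitable $\mu$ and $L$. Related inclusions occur in the invertibility theory of [23]. Put $\kappa=L/\mu$ and

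$$\Lambda=\int_0^L\frac{d\lambda}{\mu+\theta\lambda}=\frac{\ln(1+\theta\kappa)}{\theta}.$$

Expressions at $\theta=0$ are understood as limits.

**Theorem 2.**

(i) Let Assumptions 1–4 hold with $\mathcal J=\mathcal J_\theta$. With $m\le2+56\Lambda$ registers and suitable coefficients, algorithm (5) satisfies

$$\max_i\|x_i(k)-x^*\|\le\tau e^{-k/\tau}D_0,\qquad\tau=c\,(1+7\theta\kappa)^{20/\theta}\le c\,e^{140\Lambda},$$

where $c$ is a network constant.

(ii) Let $H\ge2$, $\kappa\ge126$ and $\vartheta=\max\{\theta,126/\kappa\}$. Consider a deterministic method that accesses the costs through one evaluation of $g_i$ per agent and round, with unrestricted communication and memory. For every $N$, in a sufficiently large dimension, there is a quadratic game satisfying Assumptions 3 and 4 with $\mathcal J=\mathcal J_\theta$ for which the output $\hat x$ after $N$ rounds obeys

$$\|\hat x-x^*\|\ge\tfrac12(1-1/\tau')^N\|x^*\|>0,\qquad\tau'=\Big(\frac{\vartheta\kappa}{63}\Big)^{\pi/(2\arcsin\vartheta)}\ge e^{\Lambda/200}.$$

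*Proof of (i).* Put $\lambda_0=0$ and

$$\lambda_j=\min\{7L,\ \lambda_{j-1}+(\mu+\theta\lambda_{j-1})/7\}.$$

Let $m-1$ be the first index with $\lambda_{m-1}=7L$. Take $(P_j,Q_j)=(\lambda_jI,I)/(7L)$ for $j<m$, and $(P_m,Q_m)=(I,0)$. Condition (2) holds for $j<m$ by the definition of $\mathcal J_\theta$, and for $j=m$ because $\|A\|\le L$. Moreover $K=1$.

Each of the first $m-2$ intervals $[\lambda_{j-1},\lambda_j]$ contributes at least $1/8$ to the integral of $1/(\mu+\theta\lambda)$. Hence

$$m-2\le8\theta^{-1}\ln(1+7\theta\kappa)\le56\Lambda.$$

Proposition 3 with the largest permitted $\beta$ gives the time constant $c\,12^m$, which also bounds the prefactor. The claim follows from $12^8<e^{20}$. ∎

Part (ii) is proved in Appendix C. In its games all $g_i(x^*)$ vanish, so $D_0\le(1+\sqrt H)\|x^*\|$ for the chain in (i) and the zero initial state. The two bounds are therefore comparable. For a fixed network and large $\kappa$, the number of rounds per digit of accuracy is $e^{\Theta(\Lambda)}$. It is polynomial in $\kappa$ for each $\theta>0$ and exponential for $\theta=0$.

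The constants in the exponents are not sharp. In particular, methods designed for strongly monotone games have much better rates at $\theta=1$.

## V. Examples

We illustrate the results with three examples that can be checked by hand.

**A non-monotone game.** Consider three clusters with scalar decisions and

$$M(x)=A_0x+\psi(x),\qquad A_0=\begin{pmatrix}1&4&2\\2&1&4\\4&2&1\end{pmatrix},\qquad\psi\in C^1,\quad\|\nabla\psi\|\le1 .$$

All $2\times2$ principal minors of $A_0$ are negative. For every positive diagonal $D$, the second elementary symmetric function of the eigenvalues of $DA_0$ is therefore negative, so some eigenvalue has negative real part. For $\psi=0$, gradient play is thus unstable for every choice of positive cluster step-sizes. This includes the iteration of [1] with one agent per cluster and uniform weights.

On the other hand, $A_0$ is normal with eigenvalues $7$ and $-2\pm\sqrt3\,\mathrm i$. Hence $\nabla M\in\mathcal J_0$ with $\mu=\sqrt3-1$ and $L=8$, and one choice of registers solves the game for every $\psi$.

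**Classes that no learning rule solves.** If $\mathcal J$ is connectable, then $P(t)+Q(t)A$ deforms the map $A\mapsto Q(0)A$ to a constant through nonsingular matrices. In particular, $\det A$ has one sign on $\mathcal J$, which recovers the obstruction of [13]. For every $a>0$, the pair $aI$ and $\left(\begin{smallmatrix}0&a\\a&0\end{smallmatrix}\right)$ violates this. So no negative eigenvalue can be admitted in Corollary 1(1).

A constant sign is not sufficient. Let $O_s$ be the planar rotation by the angle $s$, and consider two clusters with

$$A_s=\begin{pmatrix}I&2I\\2O_s&I\end{pmatrix},\qquad s\in[0,2\pi].$$

This family is connected, with strongly convex costs and positive determinants. Its off-diagonal part is twice an orthogonal matrix, so shrinking the diagonal blocks to zero preserves nonsingularity. The resulting loop is a constant matrix times $\operatorname{diag}(O_s,I)$, which is not contractible in $GL(4,\mathbb R)$. Hence the family is not connectable.

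**Switching weights.** The registers matter even under strong monotonicity. Take two single-agent clusters and $M(x)=Ax$ with $A=\left(\begin{smallmatrix}1&2\\-2&1\end{smallmatrix}\right)$. Let both rows of $R(k)$ alternate between $(1-\gamma,\gamma)$ and $(\gamma,1-\gamma)$, each held for $\lceil s/\alpha\rceil$ rounds. Let $D_1,D_2$ be the corresponding diagonal matrices.

The iteration of [1], which was proposed for fixed weights, becomes $\Delta x=-\alpha D_{1,2}Ax$. As $\alpha\to0$, its period map tends to $e^{-sD_2A}e^{-sD_1A}$. For $\gamma=0$ and $s\to\infty$, this tends to alternating best response, which has the eigenvalue $-4$. By continuity, there are $s$ and $\gamma>0$ for which the iteration is unstable for every sufficiently small $\alpha$. Algorithm (5) converges over all these sequences with one choice of step-sizes.

## VI. Conclusion

For unconstrained multi-cluster games described by a compact set of Jacobians, one path condition decides whether gradient-tracking with local linear memory solves the class. It is the same condition that a stationary uncoupled gradient rule needs for local stability in the quadratic games alone. Nonlinear costs, distant initial points and leaderless switching communication therefore exclude no further class. The exact exponent in Theorem 2 and a corresponding criterion under coupling constraints are not settled here.

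## Appendix

### A. Proof of Proposition 1

Fix $h$ and let $\alpha\le1$. Let $Z\in\mathbb R^{n\times q_h}$ have the rows $x_i^h-b^h$. Let $Y,p,d\in\mathbb R^{n_h\times q_h}$ have the rows $y_i,p_i,d_i$ for $i\in\mathcal A_h$. Let $S\in\{0,1\}^{n\times n_h}$ embed the cluster among all agents, and put $a=S\mathbf 1/n_h$, so that $a^T\mathbf 1=1$. Omitting time indices,

$$Z(k+1)=RZ-\alpha RSY-\mathbf 1\mathbf 1^T\Delta p,\qquad\Delta d=\tfrac1{n_h}S^T\big((R-I)Z-\alpha RSY\big)-\Delta p .$$

Column-stochasticity and the initialization give $\mathbf 1^TY=\mathbf 1^Td=a^TZ$.

Define stochastic vectors by $v(0)=\mathbf 1/n_h$ and $v(k+1)=C^h(k)v(k)$. Put

$$\bar Z=u^TZ,\qquad\tilde Z=Z-\mathbf 1\bar Z,\qquad\tilde Y=Y-v\mathbf 1^TY .$$

Then $Y=v\bar Z+va^T\tilde Z+\tilde Y$ and $(R-I)Z=(R-I)\tilde Z$. Substitution yields

$$\begin{aligned}
\bar Z(k+1)&=(1-\alpha u^TSv)\bar Z-\alpha u^TS(va^T\tilde Z+\tilde Y)-\mathbf 1^T\Delta p,\\
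\tilde Z(k+1)&=R\tilde Z-\alpha(R-\mathbf 1u^T)SY,\\
\tilde Y(k+1)&=C^h\tilde Y+(I-v(k+1)\mathbf 1^T)\Delta d .
\end{aligned}$$

By Lemma 1, $\eta\le u^TSv\le1$.

On the matrices with $u(k)^T\tilde Z=0$, use the norm

$$\|\tilde Z\|_k=\sup_{t\ge k}\sigma^{k-t}\|R(t-1)\cdots R(k)\tilde Z\|_F .$$

By Lemma 1 it lies between $\|\tilde Z\|_F$ and $c\|\tilde Z\|_F$. It also satisfies $\|R(k)\tilde Z\|_{k+1}\le\sigma\|\tilde Z\|_k$. Define $\|\tilde Y\|_k$ in the same way from the products of the $C^h(t)$.

The vector $\zeta=(\|\bar Z\|,\|\tilde Z\|_k,\|\tilde Y\|_k)^T$ then satisfies, entrywise,

$$\zeta(k+1)\le\begin{pmatrix}1-\alpha\eta&c\alpha&c\alpha\\c\alpha&\sigma+c\alpha&c\alpha\\c\alpha&c&\sigma+c\alpha\end{pmatrix}\zeta(k)+c\|\Delta p(k)\|_F\,\mathbf 1 .$$

We now use the perturbation argument of [1], [2]. At $\alpha=0$ the eigenvalues of this matrix are $1,\sigma,\sigma$. The simple eigenvalue $1$ has $(1,0,0)^T$ as left and right eigenvector, so its derivative with respect to $\alpha$ is $-\eta$. For a sufficiently small network constant $\alpha$, the $k$-th power of the matrix therefore has norm at most $c\rho_0^k$ with $\rho_0<1$. Iterating the inequality and summing over $h$ proves the claim. ∎

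### B. Proof of Proposition 3

Take $\alpha$ from Proposition 1 and assume $\beta\le1-\rho_0$. Then $\rho\ge\frac34$ and $\rho-\rho_0\ge\frac34(1-\rho_0)$. Fix a horizon $N$ and write

$$[s]=\max_{0\le k\le N}\rho^{-k}\|s(k)\|,\qquad X(k)=\max_i\|x_i(k)-x^*\|.$$

*Local registers.* By (5b), the errors $\omega_{ij}=w_{ij}-e_{ij}(x^*)$ satisfy

$$\|\omega_{ij}(k+1)\|\le(1-\beta_j)\|\omega_{ij}(k)\|+\beta_jKX(k).$$

Since $1-\beta_j/2\le\rho$, induction gives $[\omega_{ij}]\le\max\{D_0,2K[X]\}$. Also $\|\Delta w_{ij}\|\le\beta_j(\|\omega_{ij}\|+KX)$ and $\sum_j\beta_j\le\frac43\beta$. Hence

$$[\Delta p_i]\le2\beta D_0+4\beta K[X].$$

*Network.* We have $\sum_jE_j(x^*)=T_m(x^*)-T_0(x^*)=x^*$. With (4), this gives $\|b(0)-x^*\|\le\sum_{i,j}\|\omega_{ij}(0)\|$. Thus $\varepsilon(0)+\max_i\|y_i(0)\|\le D_0$. Proposition 1 and the bound $\sum_{t<k}\rho_0^{k-1-t}\rho^t\le\rho^k/(\rho-\rho_0)$ imply

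$$[\varepsilon]\le c\,(D_0+\beta K[X]).\tag{8}$$

*Aggregated registers.* If $w_j=E_j(x^*)$ for all $j$, then $b_j=T_j(x^*)$ and $r_j=0$. The Lipschitz bound on $\varphi_j$ therefore gives $W(0)\le2^{m+1}D_0$. By Proposition 2, $[W]\le W(0)+8\cdot2^mnK[\varepsilon]$, and so

$$[b-x^*]\le3^m\big(2D_0+8nK[\varepsilon]\big).\tag{9}$$

Since $X\le\varepsilon+\|b-x^*\|$, inequalities (8) and (9) give

$$[X]\le c_1\,3^mK\,(D_0+\beta K[X])$$

with a network constant $c_1$. Choose $c=\max\{2c_1,1/(1-\rho_0)\}$. For $\beta\le1/(c\,3^mK^2)$, the last term is at most $[X]/2$, so $[X]\le c\,3^mKD_0$. The horizon $N$ was arbitrary. ∎

### C. Proof of Theorem 2(ii)

We use the resisting-oracle method of [24]. The choice of symbol is guided by the conformal-mapping theory of matrix iterations [25].

*Step 1: a symbol that avoids the negative axis.* Put $\psi=\arcsin\vartheta$, $\nu=2\psi/\pi\in(0,1]$ and $\ell=L/21$. Define

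$$\chi(z)=\ell(1-z)^\nu+2\ell\,\frac{1-z}{z},\qquad f_\circ(z)=\frac{2\mu}{\vartheta}-\chi(z).$$

Let $z=e^{-\mathrm i\pi t}$ with $t\in[0,1]$, and let $s=|1-z|\ge t$. Then $1-z=se^{\mathrm i\pi(1-t)/2}$, and

$$\operatorname{Im}\big(e^{-\mathrm i\psi}\chi(z)\big)=\ell\big(2s\cos(\pi t/2-\psi)-s^\nu\sin(\psi t)\big).\tag{10}$$

Concavity in $t$, the bounds $\cos\psi\ge1-\nu$ and $\sin\psi\ge\nu$, and the weighted arithmetic-geometric mean inequality give

$$\cos(\pi t/2-\psi)\ge(1-t)(1-\nu)+t\nu\ge\nu(1-\nu+\nu t)\ge\nu t^\nu .$$

Hence $2s\cos(\pi t/2-\psi)\ge2\nu ts^\nu\ge\psi ts^\nu$, so (10) is non-negative. For $\lambda\ge0$ it follows that

$$|f_\circ(z)+\lambda|\ge-\operatorname{Im}\big(e^{-\mathrm i\psi}(f_\circ(z)+\lambda)\big)\ge2\mu+\vartheta\lambda .$$

By conjugation, $|f_\circ+\lambda|\ge2\mu+\vartheta\lambda$ on the whole unit circle.

The binomial series of $(1-z)^\nu$ converges uniformly on the closed unit disc. Replace it by a partial sum of degree at most $D\ge1$ with error at most $\mu/\ell$. This turns $f_\circ$ into a real Laurent polynomial $f(z)=\sum_{l=-1}^Df_lz^l$. Since $3\mu/\vartheta\le\ell/2$, on the unit circle

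$$|f+\lambda|\ge\mu+\theta\lambda,\qquad|f|\le3\mu/\vartheta+6\ell\le L/3 .\tag{11}$$

The number $r_0=1-1/\tau'\in[\frac12,1)$ satisfies $\ell(1-r_0)^\nu=3\mu/\vartheta$. Therefore $f(r_0)<0<f(1)$, and $f$ has a zero $r\in(r_0,1)$.

*Step 2: the game.* For a large integer $p$, let $G$ be the circulant matrix with $(Gv)_j=\sum_lf_lv_{j+l}$, where indices are taken modulo $p$. It is normal, and its eigenvalues are values of $f$ on the unit circle.

Let $v^*_j=r^j$ for $0\le j<p$. Put $I_0=\emptyset$ and $I_k=\{-kD,\dots,k-1\}$ modulo $p$. Since $f(r)=0$, the vector $Gv^*$ is supported in $I_1$. Moreover, $G$ maps vectors supported in $I_{k-1}$ to vectors supported in $I_k$.

Let $a=L/3$ and $q_1=q_2=p+4N+2$. For a matrix $O\in\mathbb R^{q_1\times p}$ with orthonormal columns, put $\tilde G=O(G-aI)O^T$ and

$$g^1(x)=ax^1+\tilde Gx^2-OGv^*,\qquad g^2(x)=ax^2+\tilde Gx^1-OGv^* .$$

Any further cluster has $g^h(x)=ax^h$. In each cluster, one agent holds the entire quadratic cost and the others have cost zero.

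The Jacobian is normal. Its eigenvalues have the form $f(z)$, $2a-f(z)$ or $a$, with $|z|=1$. Those of the last two kinds have real part at least $a\ge\mu$ and modulus at most $L$. Together with (11), this shows that the Jacobian lies in $\mathcal J_\theta$ and that Assumption 3 holds. The equilibrium has $x^1=x^2=Ov^*$ and zero in all other blocks.

*Step 3: the adversary.* In each round, the two informed agents of clusters 1 and 2 query four vectors in $\mathbb R^{q_1}$. After the queries of round $k$, choose the columns of $O$ indexed by $I_k\setminus I_{k-1}$ orthogonal to all earlier columns and to all vectors queried so far. At the end, choose the remaining columns in the same way, and orthogonal also to $\hat x^1$ and $\hat x^2$. The dimension $q_1$ permits these choices.

For a vector $x'$ queried in round $k$, the vector $O^Tx'$ is supported in $I_{k-1}$. The answers in that round therefore involve only the columns indexed by $I_k$, and they agree with the final game.

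The output is orthogonal to the columns $N,\dots,p-ND-1$. For sufficiently large $p$,

$$\frac{\|\hat x-x^*\|^2}{\|x^*\|^2}\ge r^{2N}-r^{2(p-ND)}\ge\tfrac14r^{2N}\ge\tfrac14r_0^{2N}.$$

*Step 4: comparison with $\Lambda$.* Since $\arcsin\vartheta\le\pi\vartheta/2$, we have $\ln\tau'\ge\vartheta^{-1}\ln(\vartheta\kappa/63)$. If $\theta\kappa\ge126$, then $(\theta\kappa/63)^7\ge1+\theta\kappa$, so $\ln\tau'\ge\Lambda/7$. Otherwise $\ln\tau'\ge\kappa\ln2/126\ge\Lambda/200$, because $\Lambda\le\kappa$. ∎
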